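# A lower bound on the measurement rate of ℓ₁ recovery for all sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what the design of sparse measurement matrices can achieve for $\ell_1$-norm minimization. The signal has $N$ independent entries, each non-zero with probability $\rho$ and equally likely to be positive or negative. Suppose that $\rho\le\exp(-C5^j)$, where $C$ is an absolute constant. We prove that for every real $M\times N$ matrix with at most $jN$ non-zero entries and $M/N\le\rho^{1-4^{-j}}$, recovery fails except with probability exponentially small in $N$. Nothing is assumed about the values or positions of the entries. For fixed $j$ and small $\alpha=M/N$, the critical density is therefore at most $\alpha^{1+4^{-j}}$, a vanishing fraction of the Donoho–Tanner weak threshold. Expanders achieve $M/N=O(j\rho^{1-7/j})$ for $j\ge8$, so the price of a bounded column weight is a power of $1/\rho$. The exact exponent is left open.

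## I. Introduction

Sparse measurement matrices are attractive in compressed sensing because a matrix with $jN$ non-zero entries can be applied in $O(jN)$ operations. Kabashima and Wadayama [1] used this to build a low-cost approximation to $\ell_1$-norm minimization, and compared it with the Donoho–Tanner weak threshold of dense Gaussian matrices [2]. They ended with two problems: to find the limit of perfect recovery with sparse matrices, and to design better such matrices.

A signal of small density $\rho$ is recovered from about $2\rho\log(1/\rho)N$ Gaussian measurements. Guarantees for sparse matrices come from expansion [3] or large girth [4]. To reach the Gaussian order, expanders use a column weight that grows as $\rho\to0$. This leaves open whether a better design could keep the weight bounded.

Earlier lower bounds do not settle this question. Those of [5], [6], [7] concern restricted isometry properties, which are sufficient for worst-case recovery but not necessary for recovering a random signal. Those of [8] concern noisy measurements and random ensembles. Nor can the obstruction be a lack of information, since verification decoding recovers random signals from $O(\rho N)$ noiseless measurements at constant column weight [9].

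A bound for all sparse matrices must handle two features that a designer could exploit:

- Rows may overlap heavily and on many scales, so the graph of the matrix need not resemble a tree.
- Entries may have arbitrary sizes, so a bounded dual certificate may be a sum of huge terms that cancel.

We show that, for sufficiently sparse signals with random signs, every matrix of bounded average column weight needs a polynomial factor in $1/\rho$ more measurements than a Gaussian matrix. We know of no earlier bound of this kind for arbitrary matrices.

The proof uses columns all of whose rows are hit by other non-zero entries of the signal. Such columns also govern the average-case analysis of tomographic matrices by Petra and Schnörr [10]. We treat overlaps with a spreadness argument of the kind used for sunflowers [11]. We treat large entries with maximum-volume bases [12] and a sampling argument in the style of Clarkson [13].

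Section II states the results and Section III proves them. Section IV gives two examples that limit how far they can be strengthened. Section V concludes.

## II. The problem setting

The entries of $x^0\in\mathbb R^N$ are independent. Each is positive with probability $\rho/2$, negative with probability $\rho/2$, and zero otherwise. The magnitudes are arbitrary, so the Bernoulli–Gaussian signal of [1] is included. Given a fixed matrix $F\in\mathbb R^{M\times N}$ with $M\ge1$, and $y=Fx^0$, we solve

$$\text{minimize }\ \|x\|_1\quad\text{subject to}\quad Fx=y. \tag{1}$$

Throughout, $j$ is a positive integer and $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $\rho\le\exp(-C5^j)$. Suppose that $F$ has at most $jN$ non-zero entries and*

$$M\le\rho^{\,1-4^{-j}}N .$$

*Then, with probability at least $1-\exp(-2\rho^4N)$, every solution $\hat x$ of (1) has $\operatorname{sgn}\hat x_i\ne\operatorname{sgn}x^0_i$ for at least $\rho^2N$ indices $i$ in the support of $x^0$.*

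The proof gives the same conclusion for the Lasso with any positive penalty and any noise. Positive weights in the $\ell_1$-norm, if independent of the signal, only rescale the columns and are also covered.

Theorem 1 has two consequences for the design problem.

1. Let $M/N\to\alpha\le\exp(-C5^j)$. Taking $\rho=\alpha^{1+4^{-j}}$ shows that every sequence of matrices with at most $jN$ non-zero entries has critical density
$$\rho_{\rm th}(\alpha)\le\alpha^{1+4^{-j}}$$
for (1). The Donoho–Tanner threshold is asymptotic to $\alpha/(2\log(1/\alpha))$ as $\alpha\to0$ [2].

2. Recovery from $O(\rho\log(1/\rho)N)$ measurements requires an average column weight of at least $\log_5\log(1/\rho)-O(1)$ as $\rho\to0$. Indeed, for $j=\lfloor\log_5(C^{-1}\log(1/\rho))\rfloor$, the factor $\rho^{-4^{-j}}$ outgrows every power of $\log(1/\rho)$.

The exponential dependence on $j$ comes only from very large overlaps between rows.

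**Theorem 2.** *Let $\rho\le\exp(-Cj^2\log 2j)$. Suppose that $F$ has at most $jN$ non-zero entries and that the supports of any two rows share at most $\rho^{-1/2}$ columns. If $M\le\rho^{\,1-1/(7j)}N$, then the conclusion of Theorem 1 holds.*

## III. Derivation of the lower bound

### A. The deficit and cell systems

Let

$$K=\{f=F^{\rm T}\lambda:\ \lambda\in\mathbb R^M,\ \|f\|_\infty\le1\}.$$

A *signed column* is a pair $(i,\sigma)$ with $\sigma=\pm1$. The *deficit* of a finite multiset $\mathcal P$ of signed columns is

$$\Delta(\mathcal P)=\min_{f\in K}\sum_{(i,\sigma)\in\mathcal P}(1-\sigma f_i).$$

Each term lies in $[0,2]$, so adding a point increases $\Delta$ by an amount in $[0,2]$. We write $\Delta(x^0)$ for the deficit of the signed support of $x^0$.

If $\hat x$ solves (1), linear programming duality gives $f\in K$ with $f_i=\operatorname{sgn}\hat x_i$ whenever $\hat x_i\neq0$. The optimality conditions of the Lasso give such an $f$ as well. Hence $\hat x$ has the wrong sign on at least $\Delta(x^0)/2$ indices in the support of $x^0$.

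Changing one entry of $x^0$ changes $\Delta(x^0)$ by at most 2. The bounded differences inequality [14] gives

$$\Pr\{\Delta(x^0)\le\mathbb E\Delta(x^0)-t\}\le e^{-t^2/(2N)}.$$

Taking $t=2\rho^2N$, we see that both theorems follow from

$$\mathbb E\Delta(x^0)\ge4\rho^2N. \tag{2}$$

We will deduce (2) from the following structure.

**Definition.** Let $1\le T\le\rho^{-1/2}$ and $n=\lceil1/(\rho T)\rceil$. A *$T$-system* is a set $\Omega$ of columns together with $d$ partitions of $\Omega$ that satisfy (S1)–(S3) below. The parts of the $b$th partition are called *$b$-cells*, and $v_b(i)$ is the $b$-cell containing $i$.

- **(S1)** There are positive integers $k_b$ with $k_1+\dots+k_d\le j$. Each $b$-cell $v$ carries a list of $k_b$ rows, and $\lambda_v\in\mathbb R^{k_b}$ denotes the corresponding entries of $\lambda$. There are vectors $\phi_{i,b}\in\mathbb R^{k_b}$ such that
$$(F^{\rm T}\lambda)_i=\sum_{b=1}^d\phi_{i,b}\cdot\lambda_{v_b(i)}\qquad(i\in\Omega,\ \lambda\in\mathbb R^M).$$
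- **(S2)** Each partition has at most $2N/n$ cells, each of size at most $n$.
- **(S3)** For $m\ge1$, any $m+1$ cells from different partitions have at most $nT^{-3m}$ columns in common.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. If $F$ has a $T$-system with $|\Omega|\ge(2j)^{-3j}N$ and $(2j)^{C_0j}\le T\le\rho^{-1/2}$, then (2) holds.*

The idea is that a certificate $f$ is essentially a sum of $d$ contributions, one from each cell of a column. Suppose that two non-zero signal entries of opposite signs lie in the same $b$-cell. Their $b$-th contributions cancel, so on average the other contributions must supply the full value 1. We then find columns that combine these other contributions with the $b$-th contribution of a typical non-zero entry. Since $|f|\le1$, that typical contribution must be small. This holds for every $b$, although the typical contributions must add up to 1.

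### B. Finding a cell system

*Proof of Theorem 1 from Proposition 3.* At least $N/(j+1)$ columns have at most $j$ non-zero entries. Call these columns *light*. Give each light column a list of exactly $j$ row indices and coefficients, padding with row 1 and coefficient 0 if necessary. For a non-empty $A\subseteq\{1,\dots,j\}$, let $n_A(i)$ be the number of light columns whose row indices agree with those of $i$ at all positions in $A$. Put

$$\tau=\rho^{-2\cdot4^{-j}},\qquad T_d=\tau^{4^{j-d}}\quad(1\le d\le j).$$

Then $\tau=T_j\le\dots\le T_1=\rho^{-1/2}$. For large $C$ we also have $\tau\ge\exp(2C(5/4)^j)\ge(2j)^{C_0j}$.

Discard the light columns for which $n_{\{a\}}(i)<1/(\rho\tau)$ at some position $a$. Their number is at most

$$\frac{jM}{\rho\tau}\le jN\tau^{-1/2}\le \frac{N}{2(j+1)}.$$

The counts $n_A(i)$ continue to refer to all light columns.

For each remaining $i$, choose the least $d$ for which there is a partition $A_1,\dots,A_d$ of $\{1,\dots,j\}$ with

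$$n_{A_b}(i)\ge\frac1{\rho T_d}\quad\text{for all } b. \tag{3}$$

The partition into singletons shows that such a $d$ exists. If $A$ is a union of $m+1\ge2$ of the blocks, then

$$n_A(i)<\frac1{\rho T_{d-m}}=\frac{T_d^{\,1-4^m}}{\rho T_d}\le\frac{T_d^{-3m}}{\rho T_d}. \tag{4}$$

Otherwise, merging those blocks would give (3) with $d-m$ in place of $d$, because $T_{d-m}\ge T_d$.

There are at most $j^j$ partitions. Hence one of them is chosen by a set $\Omega$ of at least $N/(2(j+1)j^j)\ge(2j)^{-3j}N$ columns. Set $T=T_d$.

For each $b$, classify the columns of $\Omega$ by their row indices at the positions $A_b$. By (3), each index pattern that occurs is shared by at least $n$ light columns, so there are at most $N/n$ classes. Cut each class into cells of size $n$ and at most one smaller cell. This gives (S1) and (S2), and (4) gives (S3). ∎

*Proof of Theorem 2 from Proposition 3.* At least $N/(j+1)^2$ columns have the same number $d\le j$ of non-zero entries. If $d=0$, give them a single zero coefficient in row 1 and put $d=1$. List the rows of each of these columns in increasing order, and set $T=\rho^{-1/(6j)}$. This lies in the range required by Proposition 3.

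At each position, classify the columns by their row index, and discard the classes with fewer than $1/(\rho T)$ columns. This removes at most $jM/(\rho T)\le jN\rho^{1/(42j)}$ columns, so at least $N/(2(j+1)^2)\ge(2j)^{-3j}N$ remain.

Cut the classes into cells as before. Two intersecting cells from different partitions carry different rows. Their intersection therefore has size at most $\rho^{-1/2}=\rho^{-1}T^{-3j}$, which is at most $nT^{-3m}$ for every $m<j$. This gives (S3). ∎

### C. Products of random cell weights

The rest of this section proves Proposition 3. We write $a\lesssim a'$ if $a\le(2j)^{cj}a'$ for an absolute constant $c$ that does not depend on $C_0$. The constant $C_0$ is chosen last. Thus every quantity that is $\lesssim T^{-1/4}$ may be assumed smaller than $1/(100j^2)$.

Conditions (S1)–(S3) survive restriction to a subset of $\Omega$. Call a subset *regular* if it has $\gtrsim N$ columns and each of its non-empty cells has $\gtrsim n$ columns.

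Every subset of size $\theta N$ with $\theta\gtrsim1$ contains a regular subset. To find one, repeatedly delete the columns of any non-empty cell that has fewer than $\theta n/(4j)$ columns left. Each cell is used at most once, so by (S2) at most $\theta N/2$ columns are deleted.

**Lemma 4.** *Work on a regular subset, and let $J\subseteq\{1,\dots,d\}$. Let $G_a$, $a\in J$, be independent random functions with mean 1 at every column. Suppose that $G_a$ is constant on $a$-cells and that the vector of its cell values has covariance $\preceq B\,\mathrm{Id}$, where $B\le T^3$. Put $h=\prod_{a\in J}G_a$. Then:*

*(a) $\|\operatorname{Cov}h\|\lesssim Bn$ in operator norm.*

*(b) If $b\notin J$, the average of $h$ over any $b$-cell has mean 1 and variance $\lesssim B/T^3$.*

*Proof.* Let $E_I(i,l)$ be 1 if the columns $i,l$ share their $a$-cell for all $a\in I$, and 0 otherwise. As a matrix indexed by columns, $\operatorname{Cov}G_a\preceq BE_{\{a\}}$.

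By independence, $\operatorname{Cov}h$ is the sum, over non-empty $I\subseteq J$, of the entrywise products of the matrices $\operatorname{Cov}G_a$, $a\in I$. The Schur product theorem gives

$$\operatorname{Cov}h\preceq\sum_{\emptyset\ne I\subseteq J}B^{|I|}E_I .$$

The matrix $E_I$ consists of all-ones diagonal blocks of size at most $nT^{-3(|I|-1)}$. Hence $\|\operatorname{Cov}h\|\le2^jBn$, which is (a).

For a $b$-cell $v$ with $b\notin J$, (S3) gives $\mathbf 1_v^{\rm T}E_I\mathbf 1_v\le|v|\,nT^{-3|I|}$. The variance in (b) is therefore at most $2^j(n/|v|)B/T^3$. ∎

### D. Removing the values of the entries

The terms in (S1) may be huge and may vary within a cell. The next lemma removes both difficulties at the cost of a subspace of small dimension. Put $\eta=1/(4j)$.

**Lemma 5.** *There are a regular subset $\Omega'$ and a subspace $W\subseteq\mathbb R^{\Omega'}$ with $\dim W\lesssim T^{-5/2}N/n$ such that every $f\in K$ can be written on $\Omega'$ as*

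$$f=c_1+\dots+c_d+g+e, \tag{5}$$

*where $c_b$ is constant on $b$-cells, $g\in W$, and*

$$\|c_b\|_\infty\le j,\qquad\|g\|_\infty\le j+1,\qquad\|e\|_\infty\le\eta .$$

*Proof.* First pass to a regular subset, and put $\delta=T^{-5/2}$.

*Choosing pivots.* In one *round*, mark each cell of each partition independently with probability $\delta$. A column in a cell $v$ is *eligible for $v$* if its other $d-1$ cells are all marked. The *pivot* of $v$ is a uniformly random eligible column, if there is one.

Let $L_v$ be the number of eligible columns, and let $Z_v=L_v/(|v|\delta^{d-1})$. Apply Lemma 4(b) with $G_a$ equal to $\delta^{-1}$ on marked cells and 0 elsewhere. This gives $\mathbb E|Z_v-1|\lesssim T^{-1/4}$.

Let $\chi_i$ indicate that $i$ is eligible for $v$. With the convention $0/0=0$,

$$\Pr\{\text{the pivot is }i\}=\mathbb E[\chi_i/L_v],\qquad \frac1{|v|}=\mathbb E[Z_v\chi_i/L_v].$$

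Sum the absolute differences over $i\in v$ and add $\Pr\{L_v=0\}$. The result is at most $\mathbb E|Z_v-1|$. So the law of the pivot, with its absence counted as an outcome, is within total variation distance $\lesssim T^{-1/4}$ of the uniform law on $v$.

*Most columns are controlled by pivots.* Run $4j$ independent rounds, and let $\pi_t(v)$ be the pivot of $v$ in round $t$. Call $i$ *good for $b$* if

$$\phi_{i,b}=\sum_t\beta_{i,b,t}\,\phi_{\pi_t(v_b(i)),b} \tag{6}$$

for some coefficients in $[-1,1]$, of which at most $k_b$ are non-zero. Missing pivots must have coefficient zero.

Take $i$ uniformly in a $b$-cell, and suppose for the moment that the pivots are independent and uniform in that cell. We then have $4j+1$ independent, identically distributed vectors in $\mathbb R^{k_b}$. Choose among them a basis of their span with maximum volume, breaking ties uniformly. By Cramer's rule, every one of the vectors has coefficients in $[-1,1]$ in this basis. By symmetry, the draw $i$ belongs to the basis with probability at most $k_b/(4j+1)$. If it does not, then $i$ is good for $b$.

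Returning to the true pivots changes this probability by $\lesssim T^{-1/4}$. Call a column *good* if it is good for every $b$. Since $\sum_bk_b\le j$, the expected fraction of columns that are not good is at most $1/3$. The expected number of cells marked in some round is at most $8j^2\delta N/n$. By Markov's inequality, we can fix an outcome in which at least a third of the columns are good and at most $24j^2\delta N/n$ cells are marked.

*The decomposition.* Let $f=F^{\rm T}\lambda\in K$. If $\pi$ is a pivot of the $b$-cell $v$, then

$$\phi_{\pi,b}\cdot\lambda_v=f_\pi-\sum_{a\ne b}\phi_{\pi,a}\cdot\lambda_{v_a(\pi)},$$

and all the cells in the last sum are marked. Substituting this and (6) into (S1) gives, for every good $i$,

$$f_i=\sum_{b,t}\beta_{i,b,t}\,f_{\pi_t(v_b(i))}+g_i .$$

Here $g$ is a fixed linear function of the vectors $\lambda_u$ with $u$ marked. It therefore lies in a fixed subspace of dimension at most $24j^3\delta N/n$. At most $j$ of the coefficients are non-zero, so $|g_i|\le j+1$.

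Round each coefficient towards zero to a multiple of $1/(4j^2)$. This creates an error $|e_i|\le\eta$. There are at most $(1+32j^4)^j\lesssim1$ possible rounded arrays $(\bar\beta_{b,t})$. Keep the good columns that have the most frequent array, and pass to a regular subset $\Omega'$ of them. On $\Omega'$, the functions

$$c_b(i)=\sum_t\bar\beta_{b,t}\,f_{\pi_t(v_b(i))}$$

are constant on $b$-cells, are bounded by $j$, and satisfy (5). ∎

### E. Opposite signs and recombination

We now work on $\Omega'$ and write $\langle u,u'\rangle=|\Omega'|^{-1}\sum_{i\in\Omega'}u_iu'_i$. Suppose that (2) is false.

*Poisson samples.* Let $\mathcal P_1,\dots,\mathcal P_d$ be independent Poisson processes on $\Omega'\times\{\pm1\}$, each with intensity $r=\rho/(2d)$ at every signed column. Let $\mathcal P$ be their union as a multiset.

The columns that carry exactly one point of $\mathcal P$ form a random signed support of density $\rho e^{-\rho}$. This can be coupled to lie inside the signed support of $x^0$. The expected number of other points is at most $\rho^2N$. Therefore

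$$\mathbb E\Delta(\mathcal P)\le6\rho^2N. \tag{7}$$

Let $f\in K$ attain $\Delta(\mathcal P)$. We choose $f$ and its decomposition (5) as functions of the union $\mathcal P$ alone.

*Probes.* From any one of the $d$ processes we build non-negative random vectors of two kinds, which we call *probes*.

- $X^\pm_i$ is the number of points at $(i,\pm1)$, divided by $r$.
- $Y_b^\pm$ is built independently in each $b$-cell $v$. If $v$ contains points of both signs, choose one point of each sign uniformly. Give $Y_b^+$ the value
$$\omega_v=|v|\,(1-e^{-r|v|})^{-2}$$
at the chosen positive point, and give $Y_b^-$ the same value at the chosen negative point. All other values are zero.

Every probe has mean 1 at every column. The covariance of $X^\pm$ is $r^{-1}\mathrm{Id}$. On a $b$-cell $v$, the second-moment matrix of $Y_b^\pm$ is $\omega_v\mathrm{Id}$.

Put $\Lambda=\max(r^{-1},\max_v\omega_v)$, where $v$ ranges over the cells of all partitions. Then every probe has covariance $\preceq\Lambda\,\mathrm{Id}$. Since $r|v|\le1$, we have $\omega_v\le4/(r^2|v|)$. Together with $|v|\gtrsim n$ and $1/\rho\le nT$, this gives

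$$\Lambda\lesssim nT^2. \tag{8}$$

A probe $U^\pm$ of either kind is at most $\Lambda$ times the number of points of $\mathcal P$ with the corresponding sign. By (7), (8) and $T\le\rho^{-1/2}$,

$$0\le1\mp\mathbb E\langle f,U^\pm\rangle\le\frac{\Lambda\,\mathbb E\Delta(\mathcal P)}{|\Omega'|}\lesssim nT^2\rho^2\le2\rho T\le\frac2T. \tag{9}$$

For a probe $U$, put $m_b(U)=\mathbb E\langle c_b,U\rangle$. Also put $\bar g=\mathbb E\langle g,\mathbf 1\rangle$. The $d$ processes are exchangeable and $c_b$ depends only on their union. Hence $m_b(U)$ does not depend on which process is used to build $U$.

**Lemma 6.** *There is $\varepsilon\lesssim T^{-1/4}$ such that, for any probes $U,U_1,\dots,U_d$,*

$$\Big|\mathbb E\langle f,U\rangle-\bar g-\sum_bm_b(U)\Big|\le\eta+\varepsilon, \tag{10}$$

$$\Big|\bar g+\sum_bm_b(U_b)\Big|\le1+\eta+\varepsilon. \tag{11}$$

*Proof.* Since $f$ depends on the probes, we use only error bounds that hold uniformly over $f\in K$.

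Let $P_W$ be the orthogonal projection onto $W$. Suppose that a random vector $h$ has mean $\mathbf 1$ and $\|\operatorname{Cov}h\|\lesssim nT^2$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E|\langle g,h-\mathbf 1\rangle|&\le\frac{j+1}{\sqrt{|\Omega'|}}\,\mathbb E\|P_W(h-\mathbf 1)\|_2\\&\le(j+1)\sqrt{\frac{\dim W\,\|\operatorname{Cov}h\|}{|\Omega'|}}\lesssim T^{-1/4}.\end{aligned} \tag{12}$$

If $h\ge0$, then also $\mathbb E|\langle e,h\rangle|\le\eta$. Taking $h=U$ and using (5) proves (10).

For (11), build $U_b$ from $\mathcal P_b$, so that $U_1,\dots,U_d$ are independent. Let $G_b$ be obtained by averaging $U_b$ over each $b$-cell, and put $h=\prod_bG_b$. Then $h\ge0$ and $\mathbb Eh=\mathbf 1$, so

$$|\mathbb E\langle f,h\rangle|\le1. \tag{13}$$

The cell values of $G_b$ have covariance $\preceq B\,\mathrm{Id}$ with $B=\Lambda/\min_v|v|\lesssim T^2$. In particular $B\le T^3$. By Lemma 4(a), inequality (12) applies to $h$.

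For a $b$-cell $v$, let $Z_v$ now be the average of $\prod_{a\ne b}G_a$ over $v$. Since $c_b$ and $G_b$ are constant on $v$,

$$|\langle c_b,h\rangle-\langle c_b,U_b\rangle|\le\frac j{|\Omega'|}\sum_v|v|\,G_b(v)\,|Z_v-1|,$$

where the sum runs over the $b$-cells. The variable $G_b(v)$ has mean 1 and is independent of $Z_v$. By Lemma 4(b), the right side has expectation $\lesssim T^{-1/2}$. Substituting (5) into (13) now gives (11). ∎

*Proof of Proposition 3.* Enlarge $\varepsilon$ so that it also bounds the error in (9). Define

$$u_a=\frac{m_a(X^+)-m_a(X^-)}2,\qquad w_{ab}=\frac{m_a(Y_b^+)-m_a(Y_b^-)}2 .$$

Apply (9) and (10) to a positive probe and its negative counterpart, and subtract. The term $\bar g$ cancels, leaving

$$\sum_au_a\ge1-\eta-2\varepsilon,\qquad\sum_aw_{ab}\ge1-\eta-2\varepsilon\quad\text{for every } b. \tag{14}$$

The probes $Y_b^+$ and $Y_b^-$ have equal sums on each $b$-cell, and $c_b$ is constant there. Hence $w_{bb}=0$.

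Fix $b$. Apply (11) with $U_b=X^+$ and $U_a=Y_b^+$ for $a\ne b$, and again with the negative counterparts. Subtracting gives

$$u_b+\sum_{a\ne b}w_{ab}\le1+\eta+\varepsilon .$$

The second inequality in (14) now yields $u_b\le2\eta+3\varepsilon$. Sum over $b$ and use the first inequality in (14) to obtain

$$1\le(2j+1)\eta+(3j+2)\varepsilon\le\frac34+(3j+2)\varepsilon .$$

This is false when $C_0$ is large, so (2) holds. ∎

## IV. Comparison with explicit ensembles

In both examples, $\rho$ is fixed and $N\to\infty$.

### A. The exponent must tend to zero with $j$

We use the following result of [3]. Suppose that a binary matrix has $j$ ones per column, and that every set of $t\le2s$ columns meets at least $(1-\epsilon)jt$ rows, where $\epsilon<1/6$. Then (1) recovers every vector with at most $s$ non-zero entries.

The rest is the standard union bound. Let $j\ge8$ and $M=\lceil1280\,j\rho^{1-7/j}N\rceil$, with $\rho$ small enough that $M<N$. Choose the support of each column independently and uniformly. When the $jt$ entries of $t$ columns are exposed in turn, each repeats an earlier row with probability at most $jt/M$. Some set of $t\le5\rho N$ columns therefore meets fewer than $6jt/7$ rows with probability at most

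$$\left[\frac{eN}t\Big(\frac{128\,jt}M\Big)^{j/7}\right]^t .$$

The bracket is at most $1/2$ in this range of $t$, and it tends to zero for each fixed $t$. The sum over $t$ tends to zero. The signal has at most $2\rho N$ non-zero entries with probability tending to one, so recovery succeeds.

Moreover, the expected number of pairs of rows that share three columns is $O(1/N)$. These matrices thus satisfy the overlap condition of Theorem 2 with probability tending to one. The order $1/j$ of the exponent in that theorem cannot be improved.

### B. Both signs are needed

Suppose instead that each signal entry is positive with probability $\rho<1/4$ and zero otherwise. Then (1) succeeds with at most nine non-zero entries per column and at most $4\rho N$ measurements, however small $\rho$ is. The construction adapts the peeling of invertible Bloom lookup tables [15].

Assign each column independently to three distinct, uniformly chosen buckets out of $\lfloor4\rho N/3\rfloor$. In each bucket, measure $\sum x_i$, $\sum ix_i$ and $\sum i^2x_i$. The measurements determine the sum of all entries. Any minimizer therefore satisfies

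$$\|\hat x\|_1\le\sum_ix_i^0=\sum_i\hat x_i,$$

so $\hat x\ge0$.

Suppose that $\hat x$ is known to be correct on all the support indices in some bucket except one, say $i$. Subtracting the known entries gives $\sum_l(l-i)^2\hat x_l=0$ over the rest of the bucket. All its other entries therefore vanish, and $\hat x_i=x_i^0$.

This step can be repeated until the support is exhausted, provided that the 3-uniform hypergraph formed by the support has an empty 2-core. A random 3-uniform hypergraph with fewer than $0.818$ edges per vertex has this property with probability tending to one [16]. Here the ratio tends to $3/4$. The total sum then forces $\hat x=0$ off the support.

## V. Summary

For sufficiently sparse signals with random signs, no matrix with $jN$ non-zero entries allows $\ell_1$-norm minimization to approach the Gaussian measurement rate. Let $\alpha^*(j,\rho)$ be the infimum of the rates at which such matrices give perfect recovery with probability tending to one. For $j\ge8$ and $\rho\le\exp(-C5^j)$,

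$$\rho^{\,1-4^{-j}}\le\alpha^*(j,\rho)\le1280\,j\,\rho^{\,1-7/j}.$$

The lower bound applies to every algorithm that returns a solution of (1). It does not cover heuristics whose output may differ from that solution. It also gives no information at moderate parameters such as $\alpha=1/2$ and $j=10$, which were simulated in [1].

We do not know whether $4^{-j}$ can be replaced by a constant multiple of $1/j$ for all matrices. Theorem 2 shows that, for small $\rho$, a design that does better must contain rows sharing more than $\rho^{-1/2}$ columns.
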